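# A Sharp One-Sixth Outlier Barrier for Least Absolute Deviations Estimation of a Generic Sinusoid

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many adversarially placed outliers the least absolute deviations (LAD) estimator of the frequency of one real sinusoid can withstand. Suppose that the frequency is an irrational multiple of $\pi$ and that the fitted amplitudes range over a disc. Without noise, the asymptotic breakdown point is exactly $1/6$. With amplitude $\rho$ and i.i.d. integrable noise of unique median zero and scale $\sigma\to0$, it is $1/6-\gamma\sigma/\rho+o(\sigma)$ for an explicit $\gamma>0$. The upper bound $1/6$ holds at every noise level and for every convex loss that is Fisher consistent for the noise, with or without a continuous taper. It comes from an explicit contamination that favors the mirror frequency $\pi-\theta^0$. At every fixed frequency in $(0,\pi)$, the noiseless threshold is at least $1/8$, and no estimator improves on this uniform constant. The main tool is a sharp concentration inequality for the difference of two sampled sinusoids, which needs no grid, separation or amplitude bound.

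## 1 Introduction

Estimating the frequency of an oscillation from equally spaced observations is a basic problem of time series analysis. We consider the model

$$
y_t=f_t+\varepsilon_t,\qquad f_t=A^0\sin(\theta^0t)+B^0\cos(\theta^0t)=\rho\cos(\theta^0t+\phi^0),\qquad t=1,\dots,n,
$$

with $\rho>0$ and $\theta^0\in(0,\pi)$. For heavy-tailed errors, a natural estimator minimizes the LAD objective

$$
Q_n(g;y)=\frac1n\sum_{t=1}^n|y_t-g_t|
$$

over sinusoids $g$ (see Li and Song, 2009). Naik and Kundu (2026) propose a coordinate descent algorithm for this objective and study the asymptotics of its minimizer. They report stable fits with up to 30% of the observations contaminated at random times. We ask how much contamination the minimizer survives when the times and values are arbitrary, and whether another convex loss could survive more.

In linear regression, LAD breaks down once the contaminated set can carry half the $\ell_1$ mass of a nonzero regression function (He et al., 1990; Ellis and Morgenthaler, 1992). Mizera and Müller (1999) extend this theory to M-estimators. The criterion gives $1/3$ for a sinusoid of *known* generic frequency. Sharp constants are also known for Gaussian measurements: about $0.239$ in linear regression (Dwork et al., 2007; Karmalkar and Price, 2019) and about $0.204$ in amplitude phase retrieval (Huang et al., 2023).

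For unknown frequencies, Fernandez-Granda et al. (2016) treat outliers at random locations. Chen and De (2020) allow adversarial locations for integer frequencies and quantized amplitudes, with queries on a continuous circle. If the true and fitted frequencies both lie on the Fourier grid, the uncertainty principle of Donoho and Stark (1989) guarantees recovery of one real sinusoid below the fraction $1/8$. We know of no earlier sharp threshold for LAD with a continuous unknown frequency.

We show that the noiseless threshold is $1/6$ whenever $\theta^0/\pi$ is irrational. The obstruction is the aliased signal $(-1)^tf_t$, which has frequency $\pi-\theta^0$ and agrees with $f$ at even times. An adversary need only win at the odd times, and one third of those carry half their $\ell_1$ mass. We prove that this attack defeats every Fisher consistent convex loss at every noise level. The harder direction is that no other sinusoid offers a cheaper attack on LAD. This requires control of colliding frequencies, harmonics, and frequencies near $0$ or $\pi$ with unbounded amplitudes.

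Section 2 sets up the problem and states the results. Section 3 gives the contamination scheme, Section 4 works out three examples, and Section 5 concludes. The longer proofs are in the Appendix. They do not use the limit theorems of Naik and Kundu.

## 2 Background and Main Results

A *sinusoid* is a sequence $g_t=A\sin(\theta t)+B\cos(\theta t)$ with $\theta\in[0,\pi]$. We write

$$
\langle x\rangle=\frac1n\sum_{t=1}^nx_t,\qquad \|x\|_\infty=\max_{1\le t\le n}|x_t|,\qquad |\theta|_{\mathbb T}=\operatorname{dist}(\theta,2\pi\mathbb Z).
$$

We put $X_t=\theta^0t+\phi^0$. The variable $X$ is uniform on $\mathbb T=\mathbb R/2\pi\mathbb Z$ and independent of the errors.

### 2.1 Contamination and Breakdown

An *$\alpha$-contamination* of $y$ is any $z\in\mathbb R^n$ that differs from $y$ in at most $\alpha n$ coordinates. Estimators are global minimizers over

$$
\Theta=\{(A,B):A^2+B^2\le R^2\}\times[0,\pi],
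$$

where $R\ge\rho$ is fixed.

A frequency estimate cannot diverge, so the usual definition of breakdown does not apply (compare Stromberg and Ruppert, 1992; Genton and Lucas, 2003). We define the *frequency breakdown point* $\alpha^*$ as the supremum of those $\alpha$ for which

$$
\sup|\hat\theta_n-\theta^0|\to0\quad\text{almost surely}.
$$

The inner supremum is over all $\alpha$-contaminations and all corresponding minimizers. We set $\alpha^*=0$ if there is no such $\alpha$.

### 2.2 A Basic LAD Inequality

Let $T(u)=\min(u,2-u)$ for $u\ge0$. The following is a dual form of the classical half-mass criterion.

**Lemma 1.** *Let $z$ be an $\alpha$-contamination of $f+\varepsilon$, and suppose that $Q_n(g;z)\le Q_n(f;z)$. Put $h=f-g$. For every positive $\lambda\ge\|h\|_\infty/2$,*

$$
\langle T(|h|/\lambda)\rangle\le2\alpha+2\langle\min(|\varepsilon|/\lambda,2)\rangle .
$$

*Proof.* At a clean time,

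$$
|z_t-g_t|-|z_t-f_t|\ge|h_t|-2\min(|\varepsilon_t|,|h_t|)\ge\lambda T(|h_t|/\lambda)-2\min(|\varepsilon_t|,2\lambda).
$$

At a contaminated time, the same difference is at least $-|h_t|\ge\lambda T(|h_t|/\lambda)-2\lambda$. The average of the differences is nonpositive. ∎

### 2.3 Application to the Sinusoidal Model

Identifiability asks that the difference of two sinusoids have positive mean absolute value. Lemma 1 asks for more: the difference must not be too concentrated. For a sequence of true frequencies, consider the conditions

$$
(\mathrm N_2):\ n|k\theta_n^0|_{\mathbb T}\to\infty\ \text{ for }k=1,2,\qquad\quad
(\mathrm N_\infty):\ n|k\theta_n^0|_{\mathbb T}\to\infty\ \text{ for all }k\ge1 .
$$

Every fixed $\theta^0\in(0,\pi)$ satisfies the first. It satisfies the second if $\theta^0/\pi$ is irrational.

**Proposition 1.** *Let $n\to\infty$ along any sequence. Let $f^{(n)}$ be sinusoids of amplitude one whose frequencies satisfy $(\mathrm N_2)$. Let $g^{(n)}$ be arbitrary sinusoids, with frequencies $\theta_n$, such that $h=f^{(n)}-g^{(n)}$ has $\|h\|_\infty>0$. There are a subsequence and numbers $\lambda_n\ge\|h\|_\infty/2$ for which $\tau=\lim\langle T(|h|/\lambda_n)\rangle$ exists and:*

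1. *$\lambda_n\ge1$ unless $n(\theta_n-\theta_n^0)$ is bounded;*
2. *$\tau\ge1/4$;*
3. *under $(\mathrm N_\infty)$, $\tau\ge1/3$, and $\tau>0.334$ unless $n(\theta_n+\theta_n^0-\pi)$ is bounded.*

### 2.4 Stability of the LAD Estimator

Our first theorem is deterministic and places no bound on the fitted amplitude.

**Theorem 1 (Stable Recovery).** *For every $\delta>0$ there is an integer $N$ with the following property. Suppose that either*

- *$\beta=1/8$ and $n|k\theta^0|_{\mathbb T}\ge N$ for $k=1,2$; or*
- *$\beta=1/6$ and $n|k\theta^0|_{\mathbb T}\ge N$ for $1\le k\le N$.*

*Let $\varepsilon\in\mathbb R^n$, and let $z$ be an $\alpha$-contamination of $f+\varepsilon$ with $\alpha<\beta-\delta$. Then every sinusoid $g$ with $Q_n(g;z)\le Q_n(f;z)$ satisfies*

$$
\|g-f\|_\infty\le\frac{2\langle|\varepsilon|\rangle}{\beta-\delta-\alpha}.
$$

For given $\delta$, the second alternative applies for large $n$ to all but finitely many frequencies. Neither constant can be increased, by Theorem 2 and Section 4.2.

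### 2.5 A Barrier for Convex Losses

From now on the errors are i.i.d., with $\varepsilon\equiv0$ allowed. Let $L:\mathbb R\to\mathbb R$ be convex. Let $W\ge0$ be continuous on $[0,1]$ and not identically zero. Consider the criterion

$$
\frac1n\sum_{t=1}^nW(t/n)\,L(z_t-g_t). \tag{1}
$$

We call $L$ *Fisher consistent* if $L(\varepsilon+u)-L(\varepsilon)$ is integrable for every $u$ and

$$
G(u):=\mathbb E[L(\varepsilon+u)-L(\varepsilon)]>0\qquad\text{for }u\ne0 .
$$

For LAD, this says that zero is the unique median of $\varepsilon$.

**Theorem 2 (Convex Barrier).** *Let $\theta^0/\pi$ be irrational, let $L$ be convex and Fisher consistent, and let $\alpha>1/6$. There are $\alpha$-contaminations, with nonrandom times and bounded nonrandom values, under which the frequencies of all minimizers of (1) over $\Theta$ are almost surely bounded away from $\theta^0$ for large $n$. Hence $\alpha^*\le1/6$.*

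### 2.6 Breakdown Point of the LAD Estimator

LAD attains this barrier as the noise vanishes. Put

$$
\nu=\mathbb E\min(|\varepsilon|/\rho,\,2),
$$

which is finite without any moment assumption.

**Theorem 3 (Breakdown Point).** *Let $\theta^0/\pi$ be irrational, and let the errors have unique median zero. The LAD estimator satisfies*

$$
\frac16-\nu\le\alpha^*\le\frac16 .
$$

*If $\alpha<1/6-\nu$, then almost surely $\hat\theta_n-\theta^0=O(1/n)$, uniformly over $\alpha$-contaminations. If $\alpha>1/6$ and $\nu<1/3000$, there are $\alpha$-contaminations under which $\hat\theta_n\to\pi-\theta^0$ almost surely.*

*For arbitrary $\theta^0\in(0,\pi)$, one still has $\alpha^*\ge1/8-\nu$.*

The first-order cost of noise can also be found exactly.

**Theorem 4 (Small-Noise Expansion).** *Let $\theta^0/\pi$ be irrational, and let $\varepsilon_t=\sigma e_t$, where $e$ has unique median zero and $0<\mathbb E|e|<\infty$. Put $J=\{x:|\cos x|\ge\sqrt3/2\}$ and*

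$$
\Gamma(d)=\mathbb E\Big[\big(1-\tfrac12\mathbf 1_J(X)\big)\,|e+d\cos X|\Big]-\frac12\mathbb E|e|-\frac d{2\pi}.
$$

*For fixed $\rho$ and $R$, the LAD estimator satisfies, as $\sigma\to0$,*

$$
\alpha^*=\frac16-\gamma\,\frac\sigma\rho+o(\sigma),\qquad\gamma=\frac1{2\sqrt3}\min_{d\in\mathbb R}\Gamma(d)>0 .
$$

## 3 Proposed Construction

We rescale so that $\rho=1$ and $R\ge1$, and assume that $\theta^0/\pi$ is irrational.

### 3.1 The Contamination Scheme

The scheme has a density $\alpha\in(0,1/2)$ and a height $M\ge R$.

1. Set $J_\alpha=\{x:|\cos x|\ge\cos\pi\alpha\}$.
2. Select the times $S=\{t\le n:\ t\text{ odd},\ X_t\in J_\alpha\}$.
3. Set $z_t=-M\operatorname{sgn}f_t$ on $S$, and $z_t=y_t$ elsewhere.

Since $\mathbb P(X\in J_\alpha)=2\alpha$, equidistribution gives $|S|/n\to\alpha$. With $C=|\cos X|$, the contaminated and clean masses at odd times are

$$
m_1=\mathbb E[C\mathbf 1_{J_\alpha}]=\frac2\pi\sin\pi\alpha,\qquad m_0=\mathbb E[C\mathbf 1_{J_\alpha^c}]=\frac2\pi(1-\sin\pi\alpha). \tag{2}
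$$

Thus $m_1>m_0$ exactly when $\alpha>1/6$.

### 3.2 The Limiting Objective

To force inconsistency, the mirror signal must beat every fit with frequency near $\theta^0$, whatever its amplitude and phase. For $b\in\mathbb C$, put $u_b(x)=\operatorname{Re}(be^{ix})$. The limiting costs of $u_b$ at even and odd times are

$$
\begin{aligned}
\Phi_0(b)&=\mathbb E\,G(\cos X-u_b(X)),\\
\Phi_1(b)&=\mathbb E\big[\mathbf 1_{J_\alpha^c}\,G(\cos X-u_b(X))+\mathbf 1_{J_\alpha}\,L(-M\operatorname{sgn}\cos X-u_b(X))\big].
\end{aligned}
$$

**Lemma 2.** *Suppose that some $c'\in[-R,R]$ satisfies*

$$
\Phi_0(c')+\Phi_1(-c')<\min_{c\in[-R,R]}\{\Phi_0(c)+\Phi_1(c)\}. \tag{3}
$$

*Then, almost surely, no subsequence of minimizers of (1) has frequencies converging to $\theta^0$.*

The failure concerns the global minimizer. Better initialization, finer grids and random restarts cannot remove it by optimizing more accurately.

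## 4 Examples

### 4.1 Monthly Data

The same mechanism appears at period 12, the seasonal period of the real data sets used by Naik and Kundu. Take $f_t=2\cos(\pi t/6)$, no noise, and $n$ divisible by 12. Reverse the sign of every sixth observation. Then $f$ and the sinusoid $-(-1)^tf_t$, of frequency $5\pi/6$, both have LAD objective $2/3$. One further reversal, at $t=2$, makes the latter strictly better.

### 4.2 A Worst-Case Frequency

The sinusoids $\cos(\pi t/4)$ and $-\cos(3\pi t/4)$ differ by $2\cos(\pi t/2)\cos(\pi t/4)$, which vanishes unless $4$ divides $t$. This is a modulated comb of the kind used by Donoho and Stark (1989). A sample that follows each sinusoid on half of these times is within $\lceil n/8\rceil$ replacements of both. Hence no estimator tolerates a fraction above $1/8$ for all sinusoids, and LAD attains the best uniform noiseless threshold.

### 4.3 Thirty Percent Contamination

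For $\theta^0\ne\pi/2$, the same two-point argument applies to $f_t$ and $(-1)^tf_t$. No estimator can recover both from $\lceil n/4\rceil$ replacements. Stability under 30% contamination at random times therefore has no worst-case counterpart.

## 5 Conclusion

For one noiseless sinusoid with $\theta^0/\pi$ irrational, LAD frequency estimation tolerates every fraction of adversarial outliers below $1/6$ and no fraction above it. Small integrable noise lowers the threshold by an explicit linear term. Changing the convex loss or adding a continuous taper cannot raise it above $1/6$. We have not determined the exact threshold at a fixed positive noise level, at each individual rational frequency, or for several components.

## Appendix

Throughout, $\rho=1$. Integrals without limits are over $s\in[0,1]$.

### A.1 Auxiliary Results

**Averaging.** If $n|\xi_n|_{\mathbb T}\to\infty$ and $v$ is continuous, then

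$$
\langle v(t/n)e^{i\xi_nt}\rangle\to0 . \tag{4}
$$

For step functions this follows by summing a geometric series, and the general case follows by approximation. Since $|k\theta+\pi|_{\mathbb T}\ge|2k\theta|_{\mathbb T}/2$, Weyl's criterion shows that under $(\mathrm N_\infty)$ the triples $(t/n,X_t,(-1)^t)$ equidistribute in $[0,1]\times\mathbb T\times\{\pm1\}$.

**The averaged tent function.** Put $\bar T(u)=\mathbb E\,T(u|\cos X|)$. This function is concave, with $\bar T(0)=0$. For $u>1$,

$$
\bar T(u)=\frac2\pi\Big(u+2\arccos\frac1u-2\sqrt{u^2-1}\Big),\qquad \bar T'(u)=\frac2\pi\Big(1-2\sqrt{1-u^{-2}}\Big).
$$

In particular,

$$
\bar T(2/\sqrt3)=2/3,\qquad\bar T'(2/\sqrt3)=0,\qquad\bar T(\sqrt3)=0.518\ldots>1/2 . \tag{5}
$$

**Envelopes.** An *envelope* is a function on $[0,1]$ of the form $|a+be^{i\omega s}|$ or $|a+bs|$, with $a,b\in\mathbb C$ and $\omega\in\mathbb R$. The first form includes $|a\sin(\omega s+\phi)|$.

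**Lemma 3.** *Every envelope $r$ with $\max r=1$ satisfies*

$$
\int r^2\ge\frac14,\qquad\int r^4\le\frac{81}{32}\Big(\int r^2\Big)^2,\qquad\int T(3r/2)\ge\frac12,\qquad\int\bar T(\sqrt3\,r)\ge0.35 .
$$

For real affine functions, the third inequality corresponds to the classical breakdown point $1/4$ of an LAD line on a uniform design.

*Proof.* We first prove a general claim. Let $0<q<1$. Let $\psi$ be continuous on $[0,1]$, nonnegative and nonincreasing on $[0,q]$, and nonpositive on $[q,1]$. Then

$$
\int_0^1\psi+\int_0^q\psi\le0\quad\Longrightarrow\quad\int\psi(r(s))\,ds\le0 . \tag{6}
$$

Envelopes of the second form are uniform limits of those of the first, so we consider only the first. We may assume $\min r<q$. Then

$$
r=\varrho(v):=\sqrt{r_0^2+(1-r_0^2)v^2},\qquad v=|\sin x|/m,
$$

where $r_0=\big||a|-|b|\big|<q$, the variable $x$ is uniform on an interval $I$, and $m=\max_I|\sin x|$. The density of $v$ is proportional to $k(v)(1-m^2v^2)^{-1/2}$, where $k(v)$ counts the solutions of $|\sin x|=mv$ in $I$.

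Define $v_1$ by $\varrho(v_1)=q$, and let $v<v_1<v'<1$. Each component of $\{x\in I:|\sin x|<mv'\}$ contains at most two points at level $mv$. It also has an endpoint at level $mv'$, and different components have different such endpoints. Hence $k(v)\le2k(v')$.

The factor $(1-m^2v^2)^{-1/2}$ is increasing. So there is $D>0$ such that the density is at most $2D$ on $(0,v_1)$ and at least $D$ on $(v_1,1)$. Therefore

$$
\int\psi(r)\le2D\int_0^{v_1}\psi(\varrho(v))\,dv+D\int_{v_1}^1\psi(\varrho(v))\,dv\le2D\int_0^q\psi+D\int_q^1\psi .
$$

The last step uses $\varrho(v)\ge v$ in the first integral and $0\le\varrho'\le1$ in the second. This proves (6).

Let $\chi$ be the piecewise linear function through $(0,0)$, $(2/3,2/3)$ and $(1,1/2)$. Concavity and (5) give $\bar T(\sqrt3u)\ge\chi(u)$ on $[0,1]$. Apply (6) to the following functions.

| $\psi(u)$ | $q$ | $\int_0^1\psi$ | $\int_0^q\psi$ |
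|---|---|---|---|
| $1/4-u^2$ | $1/2$ | $-1/12$ | $1/12$ |
| $(u^2-1/8)(u^2-1)$ | $8^{-1/2}$ | $-1/20$ | $\le q/8<1/20$ |
| $1/2-T(3u/2)$ | $1/3$ | $-1/12$ | $1/12$ |
| $0.35-\chi(u)$ | $0.35$ | $-1/15$ | $0.06125$ |

The second row gives $\int r^4\le\frac98\int r^2-\frac18\le\frac{81}{32}(\int r^2)^2$. The other rows give the remaining assertions directly. ∎

**A quartic minorant.** We use the standard device of bounding an expectation by moments. For all $u\ge0$,

$$
P(u):=\tfrac{11}{12}(2u^2-u^4)\le T(u).
$$

For $0<u\le1$, this holds because $P(u)/u\le\frac{11}9\sqrt{2/3}<1$. For $u=1+x$ with $x\ge0$, we have $P(u)\le\frac{11}{12}(1-4x^2)\le1-x$, since $\frac{11}3x^2-x+\frac1{12}$ has negative discriminant. Consequently,

$$
\mathbb EZ^2=1,\quad\mathbb EZ^4\le\kappa\quad\Longrightarrow\quad\mathbb E\,T(|Z|/\sqrt3)\ge\mathbb E\,P(|Z|/\sqrt3)\ge\frac{11(6-\kappa)}{108}. \tag{7}
$$

The right side exceeds $1/4$ for $\kappa=7/2$, and exceeds $0.339$ for $\kappa=8/3$. The third harmonic needs a further argument.

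**Lemma 4.** *Let $p(x)=a\cos x+b\cos(3x+\phi)$, with $a,b\ge0$ and $a^2+b^2=2$. Then $\mathbb E\,T(|p(X)|/\sqrt3)\ge0.3341$.*

*Proof.* We have $\mathbb Ep^2=1$. Writing $ab=\sin\zeta$ and $a^2=1+\cos\zeta$, we get

$$
\begin{aligned}
\mathbb Ep^4&=\tfrac32+\tfrac34a^2b^2+\tfrac12a^3b\cos\phi\\
&\le\tfrac{15}8+\tfrac12\sin\zeta-\tfrac38\cos2\zeta+\tfrac14\sin2\zeta\le\frac{19+\sqrt{13}}8<\frac{17}6 .
\end{aligned}
$$

With $U=|p|/\sqrt3$, (7) gives $\mathbb EP(U)\ge209/648$.

Since $p(x+\pi)=-p(x)$, the function $U$ has period $\pi$ and has a zero. Its maximum is at least $1/\sqrt3$. It therefore traverses $[0,1/2]$ at least four times on $\mathbb T$. Its Lipschitz constant is at most $(a+3b)/\sqrt3\le\sqrt{20/3}$. As $T-P\ge0$,

$$
\mathbb E(T-P)(U)\ge\frac4{2\pi\sqrt{20/3}}\int_0^{1/2}\Big(u-\frac{11}6u^2\Big)du\ge0.24\cdot\frac7{144}.
$$

Finally, $209/648+0.24\cdot7/144=0.33419\ldots$. ∎

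**Lemma 5.** *Let $\xi_{n,t}(x)$, $|x|\le R$, be random functions depending only on $\varepsilon_t$. Suppose that their suprema and Lipschitz constants are bounded by $V(\varepsilon_t)$, where $\mathbb EV(\varepsilon)<\infty$. Then almost surely*

$$
\sup_{g\in\Theta}\big|\langle\xi_{n,t}(g_t)-\mathbb E\xi_{n,t}(g_t)\rangle\big|\to0 .
$$

*Proof.* Split each summand according to whether $V(\varepsilon_t)\le K$. By the strong law, the parts with $V>K$ contribute at most $2\mathbb E[V\mathbf 1_{V>K}]$ in the limit. The sinusoids in $\Theta$ have a $1/n$-net in $\|\cdot\|_\infty$ of size $O(n^4)$. Hoeffding's inequality on this net and the Borel–Cantelli lemma show that the bounded parts converge uniformly. Let $K\to\infty$. ∎

### A.2 Proof of Proposition 1

We pass to subsequences freely, so that all bounded parameters converge and one of three cases holds.

**Case 1: $n(\theta_n-\theta^0_n)$ is bounded.** With $\omega_n=n(\theta_n-\theta_n^0)$, we have

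$$
h_t=\operatorname{Re}\big(w_n(t/n)e^{iX_t}\big),\qquad w_n(s)=1-b_ne^{i\omega_ns},\qquad b_n\in\mathbb C .
$$

Let $H_n=\max_{[0,1]}|w_n|\ge\|h\|_\infty$. The function $w_n/H_n$ lies in the span of $1$ and $(e^{i\omega_ns}-1)/(i\omega_n)$, the latter read as $s$ when $\omega_n=0$. These two functions converge uniformly to linearly independent limits. So we may assume $w_n/H_n\to w$ uniformly, where $r=|w|$ is an envelope with maximum one.

Under $(\mathrm N_\infty)$, take $\lambda_n=H_n/\sqrt3$. Equidistribution and Lemma 3 give $\tau=\int\bar T(\sqrt3r)\ge0.35$.

Under $(\mathrm N_2)$ alone, take $\lambda_n=2H_n/3$. Concavity, $T(0)=0$ and $T(3r/2)\ge0$ give

$$
T\big(\tfrac32r|\cos(X_t+\arg w)|\big)\ge T(\tfrac32r)\cos^2(X_t+\arg w)=\tfrac12T(\tfrac32r)\big(1+\operatorname{Re}[(w/r)^2e^{2iX_t}]\big).
$$

The function $T(3r/2)(w/r)^2$ extends continuously by zero where $r=0$. Hence (4) and Lemma 3 give $\tau\ge1/4$.

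**Case 2: $n\theta_n$ or $n(\pi-\theta_n)$ is bounded.** Multiplication by $(-1)^t$ preserves $|h|$ and both conditions $(\mathrm N_2)$ and $(\mathrm N_\infty)$. So assume that $\omega_n=n\theta_n$ is bounded. Write $g_t=v_n(t/n)$, with $v_n$ in the span of $\cos\omega_ns$ and $\sin(\omega_ns)/\omega_n$. Put $H_n^2=\frac12+\int v_n^2$. As in Case 1, we may assume that, uniformly in $t$,

$$
h_t/H_n=\sqrt{2\mu}\cos X_t+v(t/n)+o(1),\qquad\int v^2=1-\mu,
$$

where $0\le\mu\le1$ and $|v|$ is an envelope.

By (4), $\langle h^2\rangle/H_n^2\to1$. By Lemma 3,

$$
\limsup\|h\|_\infty/H_n\le\sqrt{2\mu}+2\sqrt{1-\mu}\le\sqrt6 .
$$

Thus $\lambda_n=\sqrt3H_n$ is eventually at least $\max(1,\|h\|_\infty/2)$.

Let $\kappa=\lim\langle h^4\rangle/H_n^4$. Expand the fourth power, using $\cos^4x\le\cos^2x$ and $4\cos^3x=3\cos x+\cos3x$. Under $(\mathrm N_2)$, (4) and Lemma 3 give

$$
\kappa\le2\mu^2+(2\mu)^{3/2}(1-\mu)^{1/2}+6\mu(1-\mu)+3(1-\mu)^2\le3-\mu^2+\sqrt2\mu\le\frac72 .
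$$

Under $(\mathrm N_\infty)$, equidistribution improves this to

$$
\kappa\le\tfrac32\mu^2+6\mu(1-\mu)+\tfrac{81}{32}(1-\mu)^2=3-\tfrac32\mu^2-\tfrac{15}{32}(1-\mu)^2\le\frac{37}{14}<\frac83 .
$$

Now apply (7).

**Case 3: $n|\theta_n-\theta_n^0|$, $n\theta_n$ and $n(\pi-\theta_n)$ all tend to infinity.** Write

$$
h_t/H_n=a_n\cos X_t+b_n\cos Y_t,\qquad Y_t=\theta_nt+\phi_n,
$$

where $a_n,b_n\ge0$, $a_n^2+b_n^2=2$ and $H_n\ge1/\sqrt2$. Let $a,b$ be the limits of $a_n,b_n$. Then $\|h\|_\infty\le2H_n$, and $\langle h^2\rangle/H_n^2\to1$ by (4).

Under $(\mathrm N_2)$ alone, take $\lambda_n=2H_n$. Since $T(u)\ge u^2$ on $[0,1]$, we get $\tau\ge1/4$.

Under $(\mathrm N_\infty)$, take $\lambda_n=\sqrt3H_n$. By a diagonal argument, assume that for each $(k,l)\in\mathbb Z^2$ the sequence $n|k\theta_n^0+l\theta_n|_{\mathbb T}$ is bounded or tends to infinity. The pairs for which it is bounded form a subgroup $\Lambda$. Any two elements of $\Lambda$ are linearly dependent, since otherwise $\Lambda$ would contain some $(k,0)$ with $k\ne0$. Also, $\Lambda$ contains neither $(0,2)$ nor $(1,\pm1)$.

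The expansion of $h^4$ involves the characters $e^{i(kX_t+lY_t)}$ with $k+l$ even and $|k|+|l|\le4$. Those with $(k,l)\notin\Lambda$ average to zero. Up to sign, the only nonzero pairs that can remain are

$$
(0,4),\qquad(3,\pm1),\qquad(1,\pm3),\qquad(2,\pm2).
$$

These are pairwise independent, so at most one lies in $\Lambda$.

*No resonance, or $(0,4)\in\Lambda$.* The limiting fourth moment of $h/H_n$ is at most $\frac38a^4+\frac32a^2b^2+\frac12b^4\le\frac52$. So (7) gives $\tau>0.339$.

*Third harmonics.* If $(3,\pm1)\in\Lambda$, then $\cos Y_t=\cos(3X_t+\omega t/n+\phi)+o(1)$ for some $\omega,\phi$. By equidistribution, $\tau$ is an average over $s$ of the expectations in Lemma 4, so $\tau\ge0.3341$. If $(1,\pm3)\in\Lambda$, then $\Lambda$ contains no $(0,l)$ with $l\ne0$. Thus $\theta_n$ satisfies $(\mathrm N_\infty)$, and the same argument applies with $X_t$ and $Y_t$ exchanged.

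*The mirror frequency.* If $(2,\pm2)\in\Lambda$, then $\theta_n^0\pm\theta_n$ is within $O(1/n)$ of an odd multiple of $\pi$. The minus sign is impossible in Case 3, so $\theta_n=\pi-\theta_n^0+O(1/n)$. Hence $\cos Y_t=(-1)^t\cos(X_t+\omega t/n+\phi)+o(1)$.

Put $r_\pm(s)=|a\pm be^{i(\omega s+\phi)}|$, so that $r_+^2+r_-^2=4$. Concavity and (5) give $\bar T(r/\sqrt3)\ge r/3$ for $0\le r\le2$. Therefore

$$
\tau=\frac12\int\big[\bar T(r_+/\sqrt3)+\bar T(r_-/\sqrt3)\big]\ge\frac16\int(r_++r_-)\ge\frac13 .
$$

This completes the proof. ∎

If the amplitudes are bounded in the mirror case, we can write $g_t=(-1)^tu_{w(t/n)}(X_t)+o(1)$ with $w(s)=w_0e^{i\omega s}$. The first inequality in the last display then reads

$$
\tau\ge\frac13\int\Big(1+\frac{|1-w^2|}{1+|w|^2}\Big)^{1/2}. \tag{8}
$$

### A.3 Proof of Theorem 1 (Stable Recovery)

We claim that, for $N$ large, every $h=f-g$ with $\|h\|_\infty>0$ admits some $\lambda\ge\|h\|_\infty/2$ with

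$$
\langle T(|h|/\lambda)\rangle\ge2\beta-2\delta .
$$

Otherwise there are counterexamples with $N\to\infty$, and hence $n\to\infty$. They satisfy $(\mathrm N_2)$ or $(\mathrm N_\infty)$, respectively, and contradict Proposition 1. Lemma 1 now gives

$$
\beta-\delta-\alpha\le\langle|\varepsilon|\rangle/\lambda\le2\langle|\varepsilon|\rangle/\|h\|_\infty .\qquad∎
$$

### A.4 Proofs of Lemma 2 and Theorem 2 (Convex Barrier)

**Uniform convergence.** Subtract $W(t/n)L(\varepsilon_t)$ from each clean term of (1). This does not change the minimizers. By convexity, the Lipschitz constant of $u\mapsto L(\varepsilon_t+u)$ on $[-2R,2R]$ is bounded by its absolute increments over the two adjacent unit intervals, which are integrable. So Lemma 5 lets us replace the criterion by its expectation, with an error that is almost surely $o(1)$ uniformly on $\Theta$.

**Fits near the true frequency.** If $\theta_n\to\theta^0$, then $g_t=u_{b_{n,t}}(X_t)$, where $b_{n,t}=b_ne^{i(\theta_n-\theta^0)t}$ and $|b_n|\le R$. Cut the sample into blocks of a fixed even length $m$. Both $b_{n,t}$ and $W(t/n)$ vary by $o(1)$ within a block.

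The irrational rotation by $2\theta^0$ equidistributes uniformly in its starting point. Our integrands are piecewise continuous in $x$ and uniformly Lipschitz in $b$. Hence the unweighted block average at fixed $b$ tends to $\frac12(\Phi_0+\Phi_1)(b)$ as $m\to\infty$, uniformly in the block and in $|b|\le R$. Letting $n\to\infty$ and then $m\to\infty$, the lower limit of the criterion is at least

$$
\frac12\Big(\int W\Big)\min_{|b|\le R}(\Phi_0+\Phi_1)(b).
$$

The function $\Phi_0+\Phi_1$ is convex. It is invariant under complex conjugation, by the substitution $X\mapsto-X$. So its minimum is attained at a real $b$.

The sinusoid $c'(-1)^tf_t$ belongs to $\Theta$ and has limiting criterion $\frac12(\int W)\{\Phi_0(c')+\Phi_1(-c')\}$. Under (3) this is strictly smaller, which proves Lemma 2.

**Choice of the height.** To prove Theorem 2, use the scheme with a density strictly between $1/6$ and $\min(\alpha,1/2)$, and rename that density $\alpha$. It respects the original budget for large $n$. Let $\bar G$ and $\bar L$ be the even parts of $G$ and $L$. The substitution $X\mapsto X+\pi$ gives, for real $c$,

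$$
\Phi_0(c)=\mathbb E\,\bar G((1-c)C),\qquad\Phi_1(c)=\mathbb E\big[\mathbf 1_{J_\alpha^c}\bar G((1-c)C)+\mathbf 1_{J_\alpha}\bar L(M+cC)\big].
$$

By Fisher consistency and convexity, $\Phi_0(c)$ is strictly increasing in $|1-c|$.

Let $D\in(0,\infty)$ be the least Lipschitz constant of $\bar G$ on $[-2R,2R]$. Every difference quotient of $G$ lies between $L'(-\infty)$ and $L'(+\infty)$, where derivatives are taken from the right. Hence

$$
D\le\tfrac12\{L'(+\infty)-L'(-\infty)\}=\bar L'(+\infty)\in(0,\infty].
$$

Since $m_1>m_0$ by (2), we can choose $M$ with $\bar L'(M-R)\,m_1>Dm_0$. Then $\Phi_1$ is strictly increasing on $[-R,R]$.

**Comparison.** Let $c$ attain the minimum in (3). If $c>0$, take $c'=c$, so that $\Phi_1(-c')<\Phi_1(c)$. If $c\le0$, take $c'=\max(|c|,1)\le R$. Then $|1-c'|<|1-c|$ and $-c'\le c$. In both cases (3) holds, and Lemma 2 applies. ∎

### A.5 Proof of Theorem 3 (Breakdown Point)

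The upper bound is Theorem 2. For the rest, work on the almost sure event that $\langle\min(|\varepsilon|,2)\rangle\to\nu$.

Suppose that a sequence of minimizers for $\alpha$-contaminations has $n|\hat\theta_n-\theta^0|\to\infty$. Then $\|h\|_\infty>0$ for large $n$, because the recurrence $g_{t+1}+g_{t-1}=2g_t\cos\theta$ determines the frequency of any sinusoid that agrees with $f$ on four consecutive times. Proposition 1 supplies $\lambda_n\ge1$, and Lemma 1 gives

$$
\tau\le2\alpha+2\nu . \tag{9}
$$

This is impossible if $\alpha<1/8-\nu$. For irrational $\theta^0/\pi$, it is impossible if $\alpha<1/6-\nu$. This proves both lower bounds and the uniform $O(1/n)$ rate.

Finally, let $\theta^0/\pi$ be irrational, $\alpha>1/6$ and $\nu<1/3000$. Decrease $\alpha$ so that $1/6<\alpha<0.167-\nu$, and use the contamination of Theorem 2. The estimates stay away from $\theta^0$, and (9) gives $\tau<0.334$. By Proposition 1, every subsequence has a further subsequence converging to $\pi-\theta^0$. ∎

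### A.6 Proof of Theorem 4 (Small-Noise Expansion)

Write $e'=e+d\cos X$. Since $\mathbb E[C\mathbf 1_{J^c}]=1/\pi$,

$$
2\Gamma(d)=\big(\mathbb E|e'|-\mathbb E|e|\big)+\mathbb E\big[\mathbf 1_{J^c}(|e'|-e'\operatorname{sgn}\cos X)\big]. \tag{10}
$$

Both terms are nonnegative. The first is positive for $d\ne0$ and tends to infinity with $|d|$. The second is positive at $d=0$. So the convex function $\Gamma$ has a positive minimum. It is attained at some $d\ge0$, because $\Gamma(d)+d/(2\pi)$ is even.

We will use the symmetry $X\mapsto X+\pi$ together with the identity

$$
\tfrac12(|x+y|+|x-y|)=\max(|x|,|y|). \tag{11}
$$

**Upper bound.** Fix $\gamma'<\gamma$. Use the scheme of Section 3 with $\alpha=1/6-\gamma'\sigma$ and $M=R$. For $c=1-\sigma d\in[-R,R]$, direct substitution and (11) give

$$
\tfrac12\{\Phi_0(c)+\Phi_1(c)-\Phi_0(1)-\Phi_1(-1)\}=\sigma\Gamma_\alpha(d)+m_1-m_0-\tfrac12\mathbb E\big[\mathbf 1_{J_\alpha^c}(\sigma|e|-2C)_+\big],
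$$

where

$$
\Gamma_\alpha(d)=\mathbb E\big[(1-\tfrac12\mathbf 1_{J_\alpha})|e'|\big]-\tfrac12\mathbb E|e|-\tfrac12dm_1 .
$$

The expectation involving $(\sigma|e|-2C)_+$ is $o(\sigma)$ by dominated convergence. By (2), $m_1-m_0=-2\sqrt3\gamma'\sigma+o(\sigma)$. The convex functions $\Gamma_\alpha$ converge pointwise to the coercive function $\Gamma$, so their minima converge.

The difference above is therefore at least $2\sqrt3(\gamma-\gamma')\sigma+o(\sigma)$, uniformly in $c$. For small $\sigma$, (3) holds with $c'=1$, and Lemma 2 gives $\alpha^*\le1/6-\gamma'\sigma$.

**Lower bound: localization.** Fix $\gamma'>\gamma$ and put $\alpha=1/6-\gamma'\sigma$. Suppose that consistency fails at level $\alpha$ for a sequence $\sigma\to0$. For each such $\sigma$, choose a sample path on which the laws of large numbers used below hold and a subsequence of minimizers $g$ has frequencies bounded away from $\theta^0$.

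By (9), $\tau\le1/3+2\sigma\mathbb E|e|$. For small $\sigma$, only the mirror case of Proposition 1 is possible. Thus, along a subsequence,

$$
g_t=(-1)^tu_{w(t/n)}(X_t)+o(1),\qquad w(s)=w_0e^{i\omega s},\quad|w_0|\le R .
$$

By (8), $\int|1-w^2|\to0$ as $\sigma\to0$. This forces $|w_0|\to1$ and $|\int e^{2i\omega s}ds|\to1$, so $\omega\to0$ and $w_0^2\to1$. Along a subsequence, $w$ therefore tends uniformly to $1$ or to $-1$. Changing the sign of $w$ only exchanges even and odd times in what follows, so we assume $w\to1$.

**Lower bound: a better fit.** Let $d\ge0$ minimize $\Gamma$, and put $c=1-\sigma d$. Then $cf$ belongs to $\Theta$ for small $\sigma$. Write $h=cf-g$ and $e_t'=e_t+d\cos X_t$.

The difference $|z_t-cf_t|-|z_t-g_t|$ equals $\sigma|e_t'|-|\sigma e'_t+h_t|$ at a clean time. It is at most $|h_t|$ at a contaminated time. Since $g$ is a minimizer,

$$
0\le\big\langle\max\{\sigma|e'|-|\sigma e'+h|,\ |h|-2\sqrt3\}\big\rangle+2\sqrt3\,\alpha .
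$$

The summands are bounded and Lipschitz in $g_t$. Letting $n\to\infty$, Lemma 5 and equidistribution give

$$
0\le\frac12\int\{F_0(w(s))+F_1(w(s))\}\,ds+2\sqrt3\,\alpha . \tag{12}
$$

Here $F_0(w)$ and $F_1(w)$ are the expectations of the maximum with $h=u_{c-w}(X)$ and $h=u_{c+w}(X)$, respectively.

In $F_0$ we have $|h|\le\sqrt3$ for small $\sigma$, so the first entry is the maximum. By (11) and Jensen's inequality,

$$
F_0(w)=\sigma\mathbb E|e'|-\mathbb E|\sigma e+u_{1-w}(X)|\le\sigma(\mathbb E|e'|-\mathbb E|e|)-\Big(\frac2\pi|1-w|-\sigma\mathbb E|e|\Big)_+ .
$$

In $F_1$, compare the maximum with

$$
\max\{-|h|,\ |h|-2\sqrt3\}=-\sqrt3\,T(|h|/\sqrt3).
$$

By (5), the latter has expectation

$$
-\sqrt3\,\bar T(|c+w|/\sqrt3)=-2/\sqrt3+O(\sigma^2+|1-w|^2).
$$

The difference of the two maxima, divided by $\sigma$, is bounded by $2|e'|$. As $(\sigma,w)\to(0,1)$, we have $h\to2\cos X$, and this quotient converges almost surely to $\mathbf 1_{J^c}(|e'|-e'\operatorname{sgn}\cos X)$. Dominated convergence and (10) give, uniformly in $s$,

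$$
F_0+F_1\le-\frac2{\sqrt3}+2\sigma\Gamma(d)+o(\sigma)+O(|1-w|^2)-\Big(\frac2\pi|1-w|-\sigma\mathbb E|e|\Big)_+ .
$$

If $|1-w|\le\pi\sigma\mathbb E|e|$, the term $O(|1-w|^2)$ is $O(\sigma^2)$. Otherwise the last term is at most $-|1-w|/\pi$ and absorbs it. Substituting into (12) yields

$$
0\le2\sqrt3\,(\gamma-\gamma')\,\sigma+o(\sigma),
$$

a contradiction. Hence $\alpha^*\ge1/6-\gamma'\sigma$ for all small $\sigma$. Letting $\gamma'$ tend to $\gamma$ from each side completes the proof. ∎
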